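# On the arithmetic cost of clustering in Personalized PageRank estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized PageRank (PPR) scores a target node by the chance that a short random walk from a source node ends there. Applications often need the scores of $l$ sources against $l$ targets. Vial and Subramanian showed that clustered sources can share random walks and clustered targets can share dynamic programming, which suggests that clustering makes this task easier. Their bounds count walks and iterations, but not the arithmetic that turns these into $l^2$ estimates.

We study how far sharing can go once this arithmetic is counted. Our main lower bound concerns *monotone* estimators, which use only nondecreasing operations and remain accurate when edges are switched off. The scalar estimator of Vial and Subramanian is one of these. Consider a stochastic block model with $n$ nodes, communities of size $K$, degree between $(\log n)^{\omega(1)}$ and $n^{o(1)}$, and significance threshold $1/n$. If the sources and targets are drawn from one community, every monotone estimator needs $n^{-o(1)}\min\{lK,\,l^2n/K\}$ operations with high probability. We match this up to a factor $n^{o(1)}$ for $\sqrt n\le K\le l\sqrt n$. The cost peaks at about $l^{3/2}\sqrt n$, whereas $l\le\sqrt n$ uniformly placed targets cost only $l\,n^{1/2+o(1)}$. For combinatorial algorithms that need not be monotone, we obtain the same peak on worst-case clustered graphs, assuming the combinatorial Boolean matrix multiplication hypothesis.

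## 1 Introduction

Recommendation and search on a network require a notion of how relevant one node is to another. PPR is a standard choice: $\pi_s(t)$ is the probability that a walk of geometric length from $s$ stops at $t$. On large graphs one usually settles for constant relative error on the values above a threshold $\delta$, typically $1/n$. In a graph with $m$ edges, one pair with a random target then costs $O(\sqrt m)$ [13].

Vial and Subramanian [22] considered all pairs in $S\times T$, where $|S|=|T|=l$. Treating the pairs separately costs $O(l^2\sqrt m)$. They showed that work can be reused, that the number of walks and iterations falls as $S$ and $T$ become more clustered, and that the saving in walks is nearly total when $S$ is a community of a dense block model. It is natural to hope that better sharing would turn this into a large asymptotic speedup.

There is, however, an opposing effect. When $S$ and $T$ lie in the same community, the forward and backward searches meet far more often, and the meetings must be processed.

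| Placement of $S$ and $T$ | Optimal monotone cost, up to $n^{o(1)}$ |
|---|---|
| $T$ uniform, independent of $S$ | at most $l\sqrt n+l^2$ |
| One community, $\sqrt n\le K\le\sqrt{ln}$ | $lK$ |
| One community, $\sqrt{ln}\le K\le l\sqrt n$ | $l^2n/K$ |

*Table 1: Key results for the sparse block model of Theorem 4, with $\delta=1/n$.*

**Our contributions:** We quantify this effect as follows.

1. In Section 4, we give two algorithms. Suppose $\delta=1/n$ and each node is equally likely to be a target. The first takes expected time $O(l^{3/2}\sqrt m)$, however $S$ and $T$ are clustered. The second takes $\tilde O(l\sqrt m+l^2)$ if $S$ is also independent of $T$.

2. In Section 5.1, we prove an unconditional lower bound for monotone estimators on any graph. The estimator may be randomized, may use arbitrary nondecreasing operations, and may be planned with unlimited computation.

3. In Section 5.2, we show that this bound is tight on sparse block models in the ranges of Table 1. We also treat the dense block model of [22], where, for monotone estimators, the source set that needs almost no walks needs polynomially more arithmetic.

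4. In Section 6, we drop monotonicity. Beating $l^{3/2}\sqrt m$ by a polynomial factor on certain clustered regular graphs would yield a subcubic algorithm for Boolean matrix multiplication (BMM).

Sections 2 and 3 contain definitions and earlier work, Section 7 concludes, and the proofs are in the appendices.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ edges, positive out-degrees and random walk matrix $P$. Fix constants $\alpha\in(0,1)$ and $\epsilon\in(0,1/2]$. Then $\pi_s(t)$ is the $(s,t)$ entry of $\Pi=\alpha\sum_{k\ge0}(1-\alpha)^kP^k$. A *walk* stops with probability $\alpha$ before each step. For every $(s,t)\in S\times T$, we require

$$\mathbb P\big[\,|\hat\pi_s(t)-\pi_s(t)|\le\epsilon\max\{\pi_s(t),\delta\}\,\big]\ge 2/3. \tag{1}$$

Arithmetic, sampling, hashing and adjacency list queries have unit cost. Logarithms are base 2, and $\tilde O$ hides powers of $\log n$.

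**Pushes.** A *backward push* [3] at $v$ acts on two vectors $(p,r)$. It reads $a=r(v)$, sets $r(v)=0$, adds $\alpha a$ to $p(v)$, and adds $(1-\alpha)aP(u,v)$ to $r(u)$ for each in-neighbor $u$. A *forward push* [4] instead adds $(1-\alpha)aP(v,u)$ to $r(u)$ for each out-neighbor $u$.

The scalar estimator of [22, Section 5.1] has three stages.

- Forward pushes from $(0,e_s)$ give $(p^s,r^s)$ for each source.
- Backward pushes from $(0,e_t)$ give $(p^t,r^t)$ with $\|r^t\|_\infty\le r_{\max}$ for each target. At a finished target $t'$, the push is replaced by `Merge`, which reads $a=r^t(t')$, zeroes that entry, and adds $a\,(p^{t'},r^{t'})$ to $(p^t,r^t)$.
- Source $s$ uses $w_s$ independent walks started from $\sigma_s=r^s/\|r^s\|_1$. Different sources may use the same walks.

If the walks of $s$ end at $U_1,\dots,U_{w_s}$, the estimate is

$$\hat\pi_s(t)=p^t(s)+\langle p^s,r^t\rangle+\frac{\|r^s\|_1}{w_s}\sum_i r^t(U_i). \tag{2}$$

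The number of distinct walks is governed by $\|\Sigma\|_{\infty,1}=\sum_v\max_{s\in S}\sigma_s(v)$.

**Monotone estimators.** For $x\in\{0,1\}^E$, let $P_x(u,v)=x_{uv}P(u,v)$, and define $\Pi_x$ and $\pi^x_s(t)$ from $P_x$ as above. In other words, a walk is lost if it crosses an edge that is switched off.

A *monotone circuit* is a sequence of gates. Each gate is a variable $x_e$, a real constant, or $\phi(h_1,h_2)$, where $h_1,h_2$ are earlier gates and $\phi:\mathbb R^2\to\mathbb R$ is any function nondecreasing in both arguments. Sums, products of nonnegative numbers, minima, maxima and rounding all qualify. Each pair $(s,t)$ has its own output gate $h_{st}$. The *size* of the circuit is its number of gates.

**Definition.** A *monotone estimator* for $(G,S,T,\delta)$ is a random monotone circuit such that, for every $x$ and every pair, (1) holds with $h_{st}(x)$ and $\pi^x_s(t)$ in place of $\hat\pi_s(t)$ and $\pi_s(t)$. An algorithm is *monotone* if its estimates are the outputs at $x=\mathbf 1$ of such an estimator, whose expected size is at most a constant times the algorithm's expected running time.

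The circuit may depend on $G$, $S$ and $T$ in any way. Deciding where to push, how to order the targets and which walks to share is therefore free.

**Proposition 1.** *Suppose $w_s\ge3\|r^s\|_1r_{\max}/(\epsilon^2\delta)$ for every $s$, and the nonzero terms of (2) are summed directly. Then the scalar estimator of [22] is monotone, for every schedule of pushes and merges.*

*Proof.* See Appendix A. ∎

The condition on $w_s$ is weaker than the one in the accuracy theorem of [22]. The definition does exclude cancellation, as in fast matrix multiplication. It also excludes stopping early on observing that a value is far above $\delta$.

| Notation | Defined in | Description |
|---|---|---|
| $B$, $\mu$ | Section 4 | Backward work for $T$; total PPR from $S$ to $T$ |
| $\Gamma$, $L$, $g$, $\lambda$ | Section 5.1 | Path family; path length; bridge parameters |
| $K$, $d$, $q$ | Section 5.2 | Community size; degree; cross-community edge probability |

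*Table 2: Summary of notation.*

## 3 Related Work

Earlier work falls into three groups: algorithms, query lower bounds, and lower bounds on computation.

In the first group, Lofgren, Banerjee and Goel [13] combine backward pushes with walks. For many targets they group residuals by node, which helps in practice but leaves a bound of $O(|T|\sqrt m)$ per source. They also sum the residuals over $T$ in order to sample targets. Our algorithms build on both ideas. We also use the random cutoff scan of Wang et al. [23] and the classical transposition principle for linear algorithms.

In the second group, Bertram et al. determine the query complexity of single-pair, single-source and single-target estimation up to logarithmic factors [5], and give an instance-optimal single-pair algorithm [6]. Query lower bounds cannot exceed $O(m)$, the cost of reading the graph. At $K=\sqrt{ln}$, our bound is polynomially larger than $m$ once $l\ge n^{1/3+\Omega(1)}$. We know of no earlier lower bound for many pair PPR that exceeds both the input size and the output size.

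In the third group, matrix multiplication has cubic monotone complexity [11, 15], and Razborov's approximation method gives a nearly cubic bound for triangle detection [1, 18]. These results are close to the case $L=2$ of Theorem 3. Fan, Koutris and Zhao [8] prove worst-case bounds for exact sum-product queries over semirings. We need a bound for approximate randomized computation on a given sparse random graph, with paths of growing length.

Our proof uses Razborov's random colorings, the real-valued circuits of [10, 16], and robust sunflowers [2, 17, 19]. Its cleaning step follows the style of lifting theorems [9, 14], and its last step resembles the cops and robber game of [20]. The reduction in Section 6 adapts the sliding window encoding of [12].

## 4 Many node pair estimation

The running times of our algorithms depend on two quantities:

$$B=\sum_{t\in T}\sum_{v\in V}(1+d_{\rm in}(v))\,\pi_v(t),\qquad \mu=\sum_{s\in S}\sum_{t\in T}\pi_s(t).$$

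Both algorithms take a parameter $\theta\ge\delta$ and use $w=\lceil3\theta/(\epsilon^2\delta)\rceil$ walks per source. The first pushes from all targets at once and then runs the pushes in reverse for each source.

> **Algorithm 1: `Replay`**
> 1. Starting from $p=0$ and $r=\sum_{t\in T}e_t$, push backward at nodes with $r(v)>\theta$ until none remains. Record the pushed nodes $v_1,\dots,v_N$.
> 2. For each $s\in S$:
>    - Let $z$ be the empirical endpoint distribution of $w$ walks from $s$.
>    - For $i=N,\dots,1$, set $z(v_i)\leftarrow\alpha\mathbf 1\{v_i=s\}+(1-\alpha)\sum_u z(u)P(u,v_i)$.
>    - Output $\hat\pi_s(t)=z(t)$ for all $t\in T$.

The second keeps the targets separate and processes only a sample of the meetings.

> **Algorithm 2: `Join`**
> 1. For each $t\in T$, push backward from $(0,e_t)$ at nodes with $r^t(v)>\theta$ until none remains. Set $\hat\pi_s(t)=p^t(s)$ for all $s\in S$.
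> 2. At each node $v$ reached, sort the targets with $r^t(v)>0$ by decreasing $r^t(v)$.
> 3. For each $s\in S$, repeat $w$ times: sample a walk from $s$, with endpoint $U$; draw $\xi$ uniformly from $[0,\theta]$; add $\theta/w$ to $\hat\pi_s(t)$ for every $t$ with $r^t(U)>\xi$.

**Theorem 2.** *Both algorithms are monotone, and in particular satisfy (1). Their expected running times are, respectively,*

$$O\Big(|S|\Big(\frac B\theta+\frac\theta\delta+|T|\Big)\Big)\qquad\text{and}\qquad\tilde O\Big(\frac B\theta+\frac{|S|\theta}\delta+\frac\mu\delta+|S||T|\Big).$$

*Proof.* See Appendix A. ∎

To interpret the theorem, let $\delta=1/n$ and $|S|=|T|=l$, and suppose each node lies in $T$ with probability $l/n$.

- Since $\sum_t\pi_v(t)=1$, we have $\mathbb E B=l(1+m/n)$. With $\theta=\sqrt{lm}/n$, `Replay` takes expected time $O(l^{3/2}\sqrt m)$. If all in- and out-degrees are equal, this holds for every $T$.
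- With $\theta=\sqrt m/n$, `Join` takes expected time $\tilde O(l\sqrt m+n\,\mathbb E\mu+l^2)$. If $S$ is independent of $T$, then $n\,\mathbb E\mu=l^2$.

The term $\mu/\delta$ grows when $S$ and $T$ share a community. We next show that this growth is not an artifact of `Join`.

## 5 Lower bounds for monotone estimators

### 5.1 General graphs

The *weight* of a path $(v_0,\dots,v_L)$ is $\alpha(1-\alpha)^L\prod_{i=1}^LP(v_{i-1},v_i)$. Given an integer $g$, a *bridge* of the path is a triple $(v_i,v_j,v_k)$ with

$$i<j<k,\qquad j-i\le g,\qquad k-j\le g,\qquad k-i>g.$$

An algorithm that builds a path by joining shorter ones must at some point join two pieces of length at most $g$ into a longer piece. That operation handles a bridge. We show that every monotone computation, however organized, must handle bridges, and that one gate can handle only a few.

**Theorem 3.** *Let $1\le g<L$. Let $\Gamma$ be a family of simple paths from $S$ to $T$, each with $L$ edges and weight at least $14\delta$. Suppose no triple of nodes is a bridge of more than $\lambda$ paths of $\Gamma$. Then every monotone estimator for $(G,S,T,\delta)$ has expected size at least*

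$$\frac{|\Gamma|}{\lambda}\,(L\log n)^{-O(L)},$$

*where the implied constant is absolute.*

*Proof.* See Appendix B. ∎

### 5.2 Stochastic block models

Partition $V$ into communities of size $K$. Each ordered pair of distinct nodes is an edge independently, with probability $d/K\le1$ inside a community and probability $q\le d/n$ across communities. A node with no outgoing edge receives a self-loop. The sets $S$ and $T$ are chosen independently of the edges, and expected running times below average over $G$, $S$ and $T$.

Our main result concerns the sparse case.

**Theorem 4.** *Let $\delta=1/n$, $(\log n)^{\omega(1)}\le d\le n^{o(1)}$ and $3\le l\le K$. Let $S$ and $T$ be independent uniform $l$-subsets of one community $C$, and put*

$$X=\min\{lK,\ l^2n/K\}.$$

1. *With probability $1-o(1)$, every monotone estimator has expected size at least $n^{-o(1)}X$.*
2. *Some monotone algorithm, given the nodes of $C$, runs in expected time $n^{o(1)}(X+l\sqrt n)$.*
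3. *If $T$ is instead a uniform $l$-subset of $V$, `Join` runs in expected time $n^{o(1)}(l\sqrt n+l^2)$.*

*Proof.* See Appendix C. ∎

We make three remarks.

- Parts 1 and 2 match when $\sqrt n\le K\le l\sqrt n$. As the community shrinks through this range, the optimal cost first rises and then falls.
- At $K=\sqrt{ln}$ the cost is $l^{3/2}n^{1/2\pm o(1)}$, which `Replay` attains without sharing any walks. By Proposition 1, no choice of pushes, target order or shared walks in [22] does polynomially better.
- Monotonicity is a real restriction here. We expect early stopping to be faster on the block model itself, since values inside a community tend to be far above $1/n$. Section 6 treats such algorithms on a different family of graphs.

We now turn to the dense model of [22], in which $K=\sqrt n$, $d/K\in(0,1)$ is constant, and $q=o(1/\sqrt n)$. For $q=\Theta(1/n)$, they show that with high probability $\|\Sigma\|_{\infty,1}=O(\log n/\log\log n)$ if $S$ is a community, and $\|\Sigma\|_{\infty,1}=\Theta(\sqrt n)$ if $S$ has one node in each community. Counting arithmetic reverses the comparison.

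**Theorem 5.** *In the dense model, let $\delta=c/n$ for a constant $0<c\le\alpha(1-\alpha)^2/224$, and let $T$ be a community.*

1. *If $S=T$, then with probability $1-o(1)$ every monotone estimator has expected size at least $n^{3/2}/\log^{O(1)}n$. `Join` runs in expected time $\tilde O(n^{3/2})$.*
2. *If $S$ has one node in each community, `Join` runs in expected time $\tilde O(n^{5/4})$.*

*Proof.* See Appendix C. ∎

This does not contradict the theorems of [22], which count walks and iterations, or their experiments at fixed sizes.

## 6 Beyond monotone estimators

The combinatorial BMM hypothesis states that no combinatorial algorithm multiplies $N\times N$ Boolean matrices in time $N^{3-\Omega(1)}$ [21]. See [7] for the best upper bound we know. The word "combinatorial" has no formal definition, so we state our result as a reduction that applies to any algorithm.

**Theorem 6.** *Fix integers $a,b\ge1$ and let $L=2a+b-1$. For all large $d$, there is a family of instances with the following properties.*

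- *All in- and out-degrees equal $d$, and $n=\Theta(d^L)$, $\delta=\Theta(1/n)$, $|S|=|T|=l=d^b$.*
- *$S\cup T$ lies in a set of $O(\sqrt{ln/d}\,\log n)$ nodes that no edge enters or leaves.*

*Suppose an algorithm satisfies (1) on these instances in expected time $O((l^{3/2}\sqrt m)^{1-\kappa})$ for a constant $\kappa>0$. Then BMM can be solved in randomized time $N^{3-\Omega(1)}$, using only calls to this algorithm and elementary bookkeeping.*

*Proof.* See Appendix D. ∎

Under the hypothesis, the exponent of `Replay` is thus optimal among combinatorial algorithms, including those that stop early. The graphs have $m=\Theta(n^{1+1/L})$ edges, so they are nearly sparse for large $L$.

## 7 Conclusions

Clustering reduces the number of walks that must be sampled, but it can increase the arithmetic needed to use them. For monotone estimators on sparse block models, we determined the resulting cost up to a factor $n^{o(1)}$ for community sizes between $\sqrt n$ and $l\sqrt n$. Two questions remain. Our lower bound gives nothing at constant degree, where the relevant paths have logarithmic length. We also do not know whether algebraic algorithms can beat $l^{3/2}\sqrt m$ on all sparse regular graphs.

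## Appendix A: Proofs of Proposition 1 and Theorem 2

Run the algorithm on $G$, and fix its sequence of operations and its random choices. To obtain a circuit, replace $P$ by $P_x$ in every push, and give each sampled walk the weight $Y=\prod x_e$, where the product is over its edges. Zeroing an entry only discards a gate. All entries of the resulting vectors $p_x,r_x$ are therefore built by sums and products of nonnegative quantities, and $0\le r_x\le r$. For a walk from $v$ with endpoint $U$, we have $\mathbb E[Y\mathbf 1\{U=u\}]=\pi^x_v(u)$.

Since

$$\Pi_x=\alpha I+(1-\alpha)\Pi_xP_x=\alpha I+(1-\alpha)P_x\Pi_x,$$

a backward push preserves $p_x+\Pi_xr_x$ and a forward push preserves $p_x^{\mathsf T}+r_x^{\mathsf T}\Pi_x$. `Merge` also preserves $p_x+\Pi_xr_x$, because $\Pi_xe_{t'}=p^{t'}_x+\Pi_xr^{t'}_x$. Hence

$$\pi^x_s(t)=p^t_x(s)+(\Pi_xr^t_x)(s)=p^t_x(s)+\langle p^s_x,r^t_x\rangle+(r^s_x)^{\mathsf T}\Pi_xr^t_x. \tag{3}$$

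Each estimate below has mean $\pi^x_s(t)$. It is a nonnegative deterministic term plus an average of $w\ge3\theta/(\epsilon^2\delta)$ independent samples in $[0,\theta]$. Its variance is then at most $\theta\pi^x_s(t)/w\le\epsilon^2\delta\pi^x_s(t)/3$, and Chebyshev's inequality gives (1). Each circuit has $O(1)$ gates per operation or walk step.

**Proposition 1.** For a walk from $\nu\sim\sigma_s$ to $U$, use the sample

$$\|r^s\|_1\,\frac{r^s_x(\nu)}{r^s(\nu)}\,Y\,r^t_x(U).$$

It lies in $[0,\theta]$ for $\theta=\|r^s\|_1r_{\max}$, and its mean is the last term of (3). At $x=\mathbf 1$ we recover (2). ∎

**Cost of pushing.** Suppose we push from $r=\sum_{t\in T'}e_t$ with threshold $\theta$. Each push at $v$ costs $O(1+d_{\rm in}(v))$ and raises $p(v)$ by more than $\alpha\theta$, while $p(v)\le\sum_{t\in T'}\pi_v(t)$ throughout. So the pushes of either algorithm cost $O(|T|+B/\theta)$.

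**`Replay`.** A push at $v$ multiplies $r$ by $Q_v=I-e_ve_v^{\mathsf T}+(1-\alpha)P_xe_ve_v^{\mathsf T}$. Fix $t$ and apply the recorded sequence to $r_0=e_t$, so that $r_i=Q_{v_i}r_{i-1}$. The final vectors satisfy

$$r^t_x=r_N,\qquad p^t_x(s)=\alpha\sum_i\mathbf 1\{v_i=s\}\,r_{i-1}(s).$$

By linearity, $\sum_{t\in T}r^t$ is the final residual of step 1. Thus every entry of $r^t_x$ is at most $\theta$.

Let $z_N$ be the average of $Ye_U$ over the walks from $s$. Step 2 computes $z_{i-1}=Q_{v_i}^{\mathsf T}z_i+\alpha\mathbf 1\{v_i=s\}e_s$, so

$$\langle z_{i-1},r_{i-1}\rangle=\langle z_i,r_i\rangle+\alpha\mathbf 1\{v_i=s\}\,r_{i-1}(s).$$

Summing over $i$ gives $z_0(t)=p^t_x(s)+\langle z_N,r^t_x\rangle$. By (3), this has the required form, with samples $Yr^t_x(U)$. Each source costs $O(w+B/\theta+|T|)$ in expectation.

**`Join`.** Use the sample $\theta\,Y\,r^t_x(U)/r^t(U)$ if $r^t(U)>\xi$, and $0$ otherwise. It lies in $[0,\theta]$ and has mean $(\Pi_xr^t_x)(s)$. The sorted lists let us enumerate the nonzero samples in constant time each. Their expected number is $\sum_{s,t}w\,(\Pi r^t)(s)/\theta\le w\mu/\theta=O(\mu/\delta)$. Sorting adds a logarithmic factor to the cost of pushing, the walks cost $O(|S|w)$, and initialization costs $O(|S||T|)$. ∎

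## Appendix B: Proof of Theorem 3

We will use the robust sunflower theorem of Alweiss, Lovett, Wu and Zhang [2], with the improved bound of Rao [17].

**Lemma 7** ([2, 17]). *There is an absolute constant $c_0$ with the following property. Let $k\ge1$ and $0<\eta<1/2$. Every family of more than $(c_0\log(k/\eta))^k$ distinct $k$-sets has a subfamily $\mathcal F$, and a set $D$ properly contained in every member of $\mathcal F$, such that a uniformly random subset of the ground set contains $F\setminus D$ for some $F\in\mathcal F$ with probability greater than $1-\eta$.*

### B.1 Test inputs

For a gate $h$ and a path $\gamma\in\Gamma$, let $h(\gamma)$ be the value of $h$ when exactly the edges of $\gamma$ are on. For a coloring $y\in\{0,1\}^V$, let $h(y)$ be its value when exactly the monochromatic edges are on. Sets of colorings are measured under the uniform distribution.

Let $\gamma=(v_0,\dots,v_L)$ run from $s$ to $t$. For $0\le j\le L+1$, let $\rho_j$ be the partial coloring $\rho_j(v_i)=\mathbf 1\{i<j\}$ of its nodes. On input $\gamma$, we have $\pi^x_s(t)\ge14\delta$, so an accurate output is at least $7\delta$. If $1\le j\le L$ and $y$ extends $\rho_j$, then $s$ and $t$ have different colors. In that case $\pi^x_s(t)=0$, and an accurate output is less than $7\delta$.

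Suppose the estimator has expected size $Z$. Take $R=O(\log L)$ independent copies, with $R$ odd, and compute the median of each output with at most $R^2$ minimum and maximum gates. By Hoeffding's inequality, we can make the failure probability at most $\beta=1/(8(2L+1))$. Since $Z\ge|S||T|$, the new expected size is at most $2R^2Z$.

Call $\gamma$ *good* for a circuit if $h_{st}(\gamma)\ge7\delta$ and, for each $1\le j\le L$, at least half of the colorings $y$ extending $\rho_j$ have $h_{st}(y)<7\delta$. By Markov's inequality and a union bound, $\gamma$ fails to be good with probability at most $\beta+2L\beta=1/8$. So with probability at least $3/4$, at least half of $\Gamma$ is good. With probability at least $1/2$, the size is at most $4R^2Z$.

Fix a circuit with both properties. We may assume it has at most $|\Gamma|\le n^{L+1}$ gates, since otherwise the theorem holds.

### B.2 Each gate depends on few nodes

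For a gate $h$, a path $\gamma\in\Gamma$ and a partial coloring $\rho$ of at most $L+1$ nodes, let

$$\mathcal Y(h,\gamma,\rho)=\{y: y\text{ extends }\rho\text{ and }h(y)<h(\gamma)\}.$$

The number $\tau$ of such triples is $n^{O(L)}$. Put $\eta=2^{-L-3}/\tau$, so that $\log(1/\eta)=O(L\log n)$.

Start with $\Omega=\{0,1\}^V$. While some $\Omega\cap\mathcal Y(h,\gamma,\rho)$ is nonempty and has measure less than $\eta$, remove it from $\Omega$. Each triple is used at most once, so the total measure removed is at most $2^{-L-3}$.

For the final $\Omega$, call $\rho$ *dead* for $(h,\gamma)$ if $\Omega\cap\mathcal Y(h,\gamma,\rho)$ is empty, and *live* otherwise. If $\rho$ is live, this set has measure at least $\eta$. Extensions of a dead partial coloring are dead. Moreover, if $\rho$ is dead for $(h,\gamma)$, it is dead for $(h,\gamma')$ whenever $h(\gamma')\le h(\gamma)$.

Let $\mathcal D_h$ consist of the partial colorings that are inclusion-minimal among those dead for $(h,\gamma)$, for at least one $\gamma$. Let $N_h$ be the union of their domains. Note that $N_h$ depends on the gate but not on a path.

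**Lemma 8.** $|N_h|\le(L\log n)^{O(L)}$.

*Proof.* Fix $1\le k\le L+1$, and suppose $\mathcal D_h$ has more than $(2c_0\log(k/\eta))^k$ members with domains of size $k$. By averaging, some full coloring $z$ extends at least a $2^{-k}$ fraction of them. These members have distinct domains, so Lemma 7 gives $\mathcal F$ and $D$.

Each $z|_F$ with $F\in\mathcal F$ is minimal dead for some path. Among these paths, choose $\gamma$ with $h(\gamma)$ smallest, and let $F^*$ be the corresponding domain. Then every $z|_F$ is dead for $(h,\gamma)$.

Consequently, a coloring $y\in\Omega\cap\mathcal Y(h,\gamma,z|_D)$ extends no $z|_F$. Since $y$ agrees with $z$ on $D$, the set $\{v:y_v=z_v\}$ contains no $F\setminus D$. By Lemma 7, such colorings have measure less than $\eta$. So $z|_D$ is dead for $(h,\gamma)$, which contradicts the minimality of $z|_{F^*}$.

It follows that $|N_h|\le\sum_{k=1}^{L+1}k\,(2c_0\log(k/\eta))^k$. ∎

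### B.3 Every good path has a bridge at some gate

Let $W_h=N_h\cup N_{h_1}\cup N_{h_2}$ if $h=\phi(h_1,h_2)$, and let $W_h=N_h$ otherwise.

**Lemma 9.** *Every good path has a bridge whose three nodes lie in a single set $W_h$.*

*Proof.* Fix a good path $\gamma$. Throughout, "live" and "dead" refer to $\gamma$. Let $I_h=\{i:v_i\in N_h\}$. We use four facts.

(a) *$\rho_1,\dots,\rho_L$ are live for the output gate $h_{st}$.* Each set $\mathcal Y(h_{st},\gamma,\rho_j)$ has measure at least $2^{-L-2}$, which is more than we removed.

(b) *$\rho_0$ and $\rho_{L+1}$ are dead for every gate.* Under these colorings every edge of $\gamma$ is on, so $h(y)\ge h(\gamma)$ by monotonicity.

(c) *If $\rho_j$ is live for $h=\phi(h_1,h_2)$, it is live for $h_1$ or $h_2$.* Indeed, $h(y)<h(\gamma)$ forces $h_1(y)<h_1(\gamma)$ or $h_2(y)<h_2(\gamma)$.

(d) *If $0\le j\le L$ and $j\notin I_h$, then $\rho_j$ and $\rho_{j+1}$ are both live or both dead for $h$.* They differ only at $v_j$. If one is dead, it has a minimal dead restriction. The domain of that restriction lies in $N_h$, so the other coloring extends it too.

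Suppose $\rho_j$ is live for $h$. By (b) and (d), there are consecutive elements $i<k$ of $I_h$ with $i<j\le k$, and all of $\rho_{i+1},\dots,\rho_k$ are live. Call such an $(i,k]$ a *live interval* of $h$, and call it *long* if $k-i>g$.

We now find a gate $h$ and a set $J$ of positions, with nodes in $W_h$, whose consecutive elements differ by at most $g$ and whose extremes differ by more than $g$.

*Case 1: no gate has a long live interval.* By (a), the live intervals of $h_{st}$ cover $(0,L]$. So $h=h_{st}$ and $J=I_h$ will do.

*Case 2: some gate has a long live interval.* Let $h$ be the first such gate, and let $(i,k]$ be the interval. At least two of the $\rho_j$ are live for $h$. Nothing is live for a constant, and $\rho_j$ can be live for a variable $x_e$ only if $e$ is the edge $v_{j-1}\to v_j$. Hence $h=\phi(h_1,h_2)$. Put

$$J=(I_h\cup I_{h_1}\cup I_{h_2})\cap[i,k].$$

Its extremes are $i$ and $k$. Let $j'<j$ be consecutive in $J$. By (c), $j$ lies in a live interval $(i',k']$ of $h_1$ or $h_2$, and this interval is not long. The position $i'<j$ belongs to $I_{h_1}\cup I_{h_2}$, so $i'\le j'$. Therefore $j-j'\le k'-i'\le g$.

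In either case, take $\min J$, the largest element of $J$ that is at most $\min J+g$, and the next element of $J$. These three positions form a bridge. ∎

By Lemma 8, each $W_h$ contains at most $(L\log n)^{O(L)}$ ordered triples. Each triple is a bridge of at most $\lambda$ paths. Lemma 9 therefore gives

$$|\Gamma|/2\le 4R^2Z\cdot\lambda\cdot(L\log n)^{O(L)},$$

which proves the theorem. ∎

## Appendix C: Proofs of Theorems 4 and 5

Both lower bounds follow from one lemma.

**Lemma 10.** *In the block model, let $d\ge\log^4n$, and let $S,T$ be fixed $l$-subsets of one community, with $l\ge3$. Suppose the integers $1\le g<L\le\log n$ satisfy*

$$d^g\le K,\qquad \alpha(1-\alpha)^L(4d)^{-L}\ge14\delta. \tag{4}$$

*Then with probability $1-o(1)$, every monotone estimator has expected size at least*

$$(\log n)^{-O(L)}\min\{l\,d^{g+1},\ l^2d^L/K\}.$$

*Proof.* By the Chernoff bound, all out-degrees are at most $4d$ with probability $1-o(1)$. In that case every path with $L$ edges has weight at least $14\delta$.

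Choose disjoint layers $V_0,\dots,V_L$ inside the community. The layers $V_0\subseteq S$ and $V_L\subseteq T$ have size $\lfloor l/3\rfloor\ge l/5$. The others have size $\lfloor K/(3L)\rfloor\ge K/(6L)$. Let $\Gamma_0$ be the set of tuples in $V_0\times\dots\times V_L$ that are paths of $G$.

For $J\subseteq\{0,\dots,L\}$, let $e(J)$ count the pairs $\{i-1,i\}\subseteq J$, and put

$$M_J=(d/K)^{e(J)}\prod_{i\in J}|V_i|,\qquad M=M_{\{0,\dots,L\}}=\mathbb E|\Gamma_0|\ge\frac{l^2d^L}{25K(6L)^L}.$$

Condition on a given tuple being a path. Because the layers are disjoint, the expected number of paths that agree with it in exactly the positions $J$ is at most $M/M_J$. We may assume $M\ge\log n$, since otherwise the lemma is trivial.

*There are many paths.* Tuples with no common edge are paths independently, so

$$\operatorname{Var}|\Gamma_0|\le M^2\sum_{J:\,e(J)\ge1}1/M_J.$$

The quantity $M_J$ is the product of $M_I$ over the maximal intervals $I$ of $J$. Let $a_1$ be the sum of $1/M_I$ over singletons, and let $a_2$ be the sum over longer intervals. Then

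$$\sum_{J:\,e(J)\ge1}1/M_J\le a_2\prod_I(1+1/M_I)\le a_2\,e^{a_1+a_2}.$$

We have $a_1\le2+6L^2/K=O(1)$. A proper subinterval $I$ of $\{0,\dots,L\}$ contains at most one end position, so $M_I\ge(d/6L)^{e(I)}$. Hence $a_2\le6L(L+1)^2/d+1/M=o(1)$. By Chebyshev's inequality, $|\Gamma_0|\ge M/2$ with probability $1-o(1)$.

*Few paths share a bridge.* Suppose $J$ contains the positions $i<j<k$ of a bridge. The elements of $J$ cut $[0,L]$ into segments, and $M/M_J$ is a product with one factor per segment.

- A segment of length $\ell$ with both ends in $J$ contributes $1$ if $\ell=1$, and at most $d^\ell/K$ otherwise.
- A first or last segment of length $\ell$ with only one end in $J$ contributes at most $l\,d^\ell/K$.

Segments inside $[i,k]$ have length at most $g$, so they contribute at most $1$ by (4). The other segments have total length at most $L-g-1$, and each contributes at most $f(\ell)=\max\{1,l\,d^\ell/K\}$. The function $f$ is nondecreasing, and $l\le K$ gives $f(\ell)f(\ell')\le f(\ell+\ell')$. Thus

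$$M/M_J\le\Lambda:=\max\{1,\ l\,d^{L-g-1}/K\}.$$

Call a path of $\Gamma_0$ *crowded* if more than $\lambda=2^{L+1}\Lambda\log n$ paths of $\Gamma_0$, counting itself, share a bridge with it. Summing over $J$ and applying Markov's inequality, the expected number of crowded paths is at most $M/\log n$. So there are at most $M/4$ of them with probability $1-o(1)$.

Apply Theorem 3 to the uncrowded paths, of which there are at least $M/4$. Since $l^2d^L/(K\Lambda)=\min\{l^2d^L/K,\ l\,d^{g+1}\}$, the lemma follows. ∎

### C.1 Lower bounds

For Theorem 4, take $g=\lfloor\log_dK\rfloor\ge1$, so that $d^{g+1}>K$. Let $L$ be the largest integer satisfying the second inequality in (4). Then $L\le\log_dn=o(\log n/\log\log n)$, so $(\log n)^{O(L)}=n^{o(1)}$. By maximality, $(4d/(1-\alpha))^{L+1}>\alpha n/14$, so $d^L=n^{1-o(1)}$.

If $L>g$, Lemma 10 gives the claim. If $L\le g$, then $K\ge n^{1-o(1)}$, and the $l^2$ output gates already give it.

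For Theorem 5, take $g=1$, $L=2$ and $l=K=\sqrt n$. Condition (4) holds because $d\le\sqrt n$ and $c\le\alpha(1-\alpha)^2/224$. Both terms of the minimum equal $Kd^2=\Theta(n^{3/2})$.

### C.2 Upper bounds

By the symmetry of the model, $\mathbb E\sum_v(1+d_{\rm in}(v))\pi_v(t)$ does not depend on $t$. Its sum over $t\in V$ is $n+\mathbb Em=O(nd)$, so $\mathbb EB=O(ld)$. For $\delta=\Theta(1/n)$ and $\theta=\sqrt{d\delta}$, `Join` therefore takes expected time

$$\tilde O\big(l\sqrt{dn}+n\,\mathbb E\mu+l^2\big). \tag{5}$$

**Theorem 5.** Here $l\sqrt{dn}=O(n^{5/4})$, and always $\mu\le|S|=\sqrt n$. This gives the upper bound in part 1. For part 2, let the communities be $C_1=T,C_2,\dots$, and let $s_i\in C_i$ be the sources. By symmetry, $\mathbb E\pi_{s_i}(C_1)=\mathbb E\pi_{s_1}(C_i)$. Summing over $i$ gives $\mathbb E\mu=1$. ∎

**Theorem 4.** In part 3 we have $\mathbb E\mu=l^2/n$, so (5) applies directly. In part 2 we have $\mathbb E\mu\le l^2/K$, so (5) gives $n^{o(1)}(l^2n/K+l\sqrt n)$. It remains to achieve $n^{o(1)}(lK+l\sqrt n)$. We split $\pi_s(t)$ according to whether the walk ever leaves $C$.

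The contribution of walks that stay in $C$ is computed to additive error $\epsilon\delta/2$ by $O(\log n)$ terms of the power series on $C$. This is monotone and takes expected time $\tilde O(Kd)$ per source.

For the other walks, add to $G$ a copy $v'$ of each $v\in C$. For each edge $v\to u$ with $v\in C$, add $v'\to u'$ if $u\in C$, and $v'\to u$ otherwise. The new edge uses the variable $x_{vu}$. In this graph, the PPR from $s'$ to $t$ is exactly the contribution of the walks that leave $C$. We estimate it with `Join` at accuracy $\epsilon/2$. The construction at most doubles $B$.

To bound the new $\mu$, reveal the outgoing edges of each node when the walk first visits it. A newly visited node outside $C$ has an edge into $C$ with probability at most $Kq$, and the walk visits at most $1/\alpha$ nodes in expectation. So the walk leaves $C$ and returns with probability at most $Kq/\alpha$. Since $T$ is an independent uniform subset of $C$,

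$$\mathbb E\mu\le l\cdot\frac lK\cdot\frac{Kq}\alpha\le\frac{l^2d}{\alpha n}.$$

By (5) and $l\le K$, the total expected time is $\tilde O(lKd+l\sqrt{dn})$. ∎

## Appendix D: Proof of Theorem 6

Let $g=a+b-1$ and $\delta=\alpha(1-\alpha)^Ld^{-L}/4$. Choose $H=O(\log d)$ with $H>L$ and $(1-\alpha)^H\le\delta$. Words are over the alphabet $\{0,\dots,d-1\}$. Let $A_1$ and $A_2$ be Boolean matrices of sizes $d^b\times d^a$ and $d^a\times d^b$, indexed by words.

**The graph.** The nodes are triples $(i,z,c)$, where $i\in\mathbb Z_H$, $z$ is a word of length $g$, and $c\in\mathbb Z_3$. For each $1\le i\le H$, each $c$ and each word $u$ of length $g+1$, add the edge

$$(i-1,\ u_1\cdots u_g,\ c)\ \longrightarrow\ (i,\ u_2\cdots u_{g+1},\ c+\chi_i(u)).$$

For words $s,t$ of length $b$ and $j$ of length $a$, set

$$\chi_a(sj)=1-A_1(s,j),\qquad\chi_{a+b}(jt)=1-A_2(j,t).$$

All other $\chi_i$ are zero. An outgoing edge is specified by the last letter of $u$, and an incoming edge by the first letter. So all degrees equal $d$, and adjacency queries take constant time given $A_1$ and $A_2$.

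This graph has $3Hd^g$ nodes. Add disjoint copies of it, implicitly, until $n=\Theta(d^L)$. Then $d^g=\Theta(\sqrt{ln/d})$ and $l^{3/2}\sqrt m=\Theta(d^{2b+a})$. The sources are the nodes $(0,0^{a-1}s,0)$ of the first copy, and the targets are its nodes $(L,t\,0^{a-1},0)$.

**The PPR values.** A path of length $L$ from source $s$ to target $t$ spells a word $0^{a-1}s\,j\,t\,0^{a-1}$. Edge $a$ reads $sj$ and edge $a+b$ reads $jt$. The counter $c$ therefore ends at $0$ exactly when $A_1(s,j)=A_2(j,t)=1$. Every other walk from $s$ to $t$ has length greater than $H$. Taking the matrix product over the integers, we get

$$0\le\pi_s(t)-4\delta\,(A_1A_2)(s,t)\le\delta.$$

An accurate estimate is thus at most $3\delta/2$ if the Boolean product has a zero at $(s,t)$, and at least $2\delta$ otherwise.

**The reduction.** To multiply $N\times N$ matrices, pad them so that $N=d^{\max\{a,b\}}$. Split the task into $N^3/d^{2b+a}$ products of the shape above. Solve each by running the algorithm $O(\log N)$ times and comparing the entrywise medians with $2\delta$. All entries are correct with high probability, and the expected time is

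$$\tilde O\Big(\frac{N^3}{d^{2b+a}}\big(d^{(2b+a)(1-\kappa)}+d^{2b}\big)\Big)=N^{3-\Omega(1)}.\qquad∎$$
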